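# An Elementary Proof of Asymptotic Normality for the Estimated Optimal Value in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benefit of individualized treatment is measured by the mean outcome under an optimal treatment regime. Shi, Song, Lu and Zhang showed that its augmented inverse propensity weighted estimator is asymptotically normal and doubly robust in ultrahigh dimensions, even when the regime is fitted and evaluated on the same sample. This paper gives a short, self-contained proof. It rests on a count of the treatment assignments that sparse linear rules can produce, and on one conditional second moment of the fitted values. No chaining, symmetrization, Talagrand-type inequality or bound on a sample Gram matrix is needed. The proof also weakens the assumptions: a fourth moment replaces sub-exponential tails, one growth condition disappears, and the nuisance parameters may have $o(\sqrt n)$ nonzero entries.

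**Keywords:** optimal treatment regime, optimal value function, double robustness, margin condition, sparsity.

## 1. Introduction

A treatment regime assigns treatment according to a patient's covariates. The optimal value is the largest mean outcome that any regime attains. A natural way to estimate it is to fit a regime and evaluate it by the (augmented) inverse propensity weighted estimator, abbreviated (A)IPWE. This estimator is discontinuous in the coefficients of the regime, and those coefficients depend on the observations used for evaluation.

With a fixed number of covariates, [17] studied this approach for parametric classes of regimes. Non-unique optimal regimes were handled by online estimation in [11], by subagging in [13] and by smoothing in [16]. In high dimensions, [14] analysed an estimator that is not doubly robust, and [10] evaluated the fitted regime on a held-out sample. Shi, Song, Lu and Zhang [15] treated the full-sample (A)IPWE in ultrahigh dimensions. Their Theorem 3.1 says that estimating the regime has no first-order effect on the IPWE. Their main result, Theorem 4.1, gives the normal limit of the AIPWE when either of two working models is correct.

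The argument in [15] is the only proof of these theorems that we know. It combines the maximal inequality of [6] for VC-type classes, the concentration inequality of [1], and Orlicz norm bounds. For the AIPWE, it also controls a weighted Gram matrix by Bernstein's inequality. It then expands the estimator into six terms, four of which need further coordinatewise empirical process bounds.

We prove both theorems without these tools. The fitted and optimal regimes can differ only for patients in a thin band around the decision boundary, and we use this fact twice. First, given the covariates, the noise from fitting the regime is bounded by a maximum of finitely many centered sums over the band. A scalar inequality controls that maximum. Second, the interaction between the fitted regime and the fitted nuisance parameters can be bounded in absolute value, one patient at a time. The second moment that does this also controls the Taylor remainder. The only limit theorem we cite is Lyapunov's central limit theorem.

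The individual devices have precedents. The band is the usual margin argument [2, 12], and [15] uses it too. Counting linear dichotomies is classical [7]; see [4] for sparse rules under a margin condition. Our bound on a finite maximum is of Nemirovski's type [9], and its proof uses a scalar inequality of the kind found in [3, 8]. Separating an observation's contribution to its own fitted value is a leave-one-out idea; [5] uses leave-one-out stability to avoid sample splitting. What is new here is the reduction of the theorems of [15] to these elementary steps.

Section 2 describes the model. Sections 3 and 4 state the results for the IPWE and the AIPWE. All proofs are in Section 5, and Section 6 contains closing remarks.

## 2. Optimal treatment regime

Let $O_i=(X_i,A_i,Y_i)$, $i=0,1,\dots,n$, be i.i.d., with covariates $X_i\in\mathbb R^p$, treatment $A_i\in\{0,1\}$ and outcome $Y_i$. The sample is $O_1,\dots,O_n$. The common law may depend on $n$, but the constants in our conditions do not. The setting of [15] has $p\gg n$; we use only $p\ge n$.

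The potential outcomes $Y_0^*(0)$ and $Y_0^*(1)$ obey the usual conditions.

**(A1)** $Y_0=Y_0^*(A_0)$.

**(A2)** Given $X_0$, the pair $(Y_0^*(0),Y_0^*(1))$ is independent of $A_0$.

Write $\pi(x)=\Pr(A_0=1\mid X_0=x)$ and $h_a(x)=\mathrm E(Y_0\mid A_0=a,X_0=x)$. As in [15], the contrast is linear:
$$h_1(x)-h_0(x)=x^T\beta_0 .$$
The optimal treatment for patient $i$ is then $d_i=I(X_i^T\beta_0>0)$, and the optimal value is
$$V_0=\mathrm E\{d_0h_1(X_0)+(1-d_0)h_0(X_0)\}.$$

For variables $U_1,\dots,U_n$, put $\mathbb P_nU=n^{-1}\sum_{i=1}^nU_i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_0$ counts nonzero entries.

## 3. Estimation with a known propensity score

Let $\widehat\beta$ be an estimator of $\beta_0$, and let $\hat d_i=I(X_i^T\widehat\beta>0)$. The IPWE is
$$\widehat V(\beta)=\frac1n\sum_{i=1}^n\left\{\frac{A_iI(X_i^T\beta>0)}{\pi(X_i)}+\frac{(1-A_i)I(X_i^T\beta\le0)}{1-\pi(X_i)}\right\}Y_i .$$
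The conditions below are numbered as in [15].

**(A3)** $\Pr(\|\widehat\beta\|_0\le\kappa_n)\to1$, where $1\le\kappa_n=o(n)$.

**(A4)** $\max(n^{1/4},\kappa_n\log p)\,\|\widehat\beta-\beta_0\|_1=o_p(1)$.

**(A5)** $\|X_0\|_\infty\le\omega_0$.

**(A6)** $0<c_1\le\pi(x)\le c_2<1$ for all $x$.

**(A7)** $\mathrm E(Y_0^2\mid X_0)\le c_0$.

**(A8)** $\Pr(|X_0^T\beta_0|\le t)\le\bar c\,t$ for $0\le t\le\delta_0$, where $\delta_0>0$.

Our (A7) is only the first half of the corresponding condition in [15], which also bounds the sub-exponential norm of $Y_0$.

**Theorem 3.1.** *Under (A1)–(A8),*
$$\sqrt n\{\widehat V(\widehat\beta)-\widehat V(\beta_0)\}=o_p(1).$$

This is Theorem 3.1 of [15] without its tail assumption and without its requirement that $\kappa_n\log p\log n=o(\sqrt n)$.

## 4. Doubly robust inference

Now take a logistic working model for $\pi$ and linear working models for $h_0$ and $h_1$. Their population coefficients are $\alpha^*,\theta^*,\eta^*$. Define $\pi_i^*=\{1+\exp(-X_i^T\alpha^*)\}^{-1}$ and the residual vector
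$$r_i=\bigl(A_i-\pi_i^*,\ \ (1-A_i)(Y_i-X_i^T\theta^*),\ \ A_i(Y_i-X_i^T\eta^*)\bigr)^T .$$
Whether or not the models are correct, the population coefficients solve the score equations
$$\mathrm E(X_0r_0^T)=0. \tag{4.1}$$
The propensity model is *correct* if $\pi(X_0)=\pi_0^*$. The mean models are *correct* if $h_0(X_0)=X_0^T\theta^*$ and $h_1(X_0)=X_0^T\eta^*$.

Let $\mathcal M_\alpha,\mathcal M_\theta,\mathcal M_\eta$ be the supports of $\alpha^*,\theta^*,\eta^*$, of sizes $s_\alpha,s_\theta,s_\eta$. Let $X_{i,\alpha},X_{i,\theta},X_{i,\eta}$ be the corresponding subvectors of $X_i$. Set
$$\Omega=\mathrm E\,\pi_0^*(1-\pi_0^*)X_{0,\alpha}X_{0,\alpha}^T,\qquad \Phi=\mathrm E(1-A_0)X_{0,\theta}X_{0,\theta}^T,\qquad \Xi=\mathrm E A_0X_{0,\eta}X_{0,\eta}^T .$$
We handle the three models together by writing
$$Z_i=\begin{pmatrix}X_{i,\alpha}^T&0&0\\0&X_{i,\theta}^T&0\\0&0&X_{i,\eta}^T\end{pmatrix},\qquad H=\operatorname{diag}(\Omega,\Phi,\Xi),\qquad \ell_i=H^{-1}Z_i^Tr_i .$$

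Given estimators $\widehat\alpha,\widehat\theta,\widehat\eta$, put $\hat\pi_i=\{1+\exp(-X_i^T\widehat\alpha)\}^{-1}$. The AIPWE is
$$\widehat V^{dr}(\widehat\beta)=\frac1n\sum_{i=1}^n\left[\hat d_i\left\{X_i^T\widehat\eta+\frac{A_i(Y_i-X_i^T\widehat\eta)}{\hat\pi_i}\right\}+(1-\hat d_i)\left\{X_i^T\widehat\theta+\frac{(1-A_i)(Y_i-X_i^T\widehat\theta)}{1-\hat\pi_i}\right\}\right].$$
Let $\Delta$ stack $(\widehat\alpha-\alpha^*)_{\mathcal M_\alpha}$, $(\widehat\theta-\theta^*)_{\mathcal M_\theta}$ and $(\widehat\eta-\eta^*)_{\mathcal M_\eta}$. In this notation, the remaining hypotheses of [15] read as follows.

**(A9)** With probability tending to one, $\widehat\alpha,\widehat\theta,\widehat\eta$ vanish outside $\mathcal M_\alpha,\mathcal M_\theta,\mathcal M_\eta$, respectively. Moreover, $\|\Delta-\mathbb P_n\ell\|=o_p(n^{-1/2})$.

**(A10)** $|X_0^T\alpha^*|$, $|X_0^T\theta^*|$ and $|X_0^T\eta^*|$ are at most $\omega^*$.

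**(A11)** $\lambda_{\min}(H)\ge c_3>0$ and $\lambda_{\max}(\mathrm EZ_0^TZ_0)\le c_4$.

The remainder in (A9) is measured in the Euclidean norm, as it is in display (6.34) of [15].

To describe the limiting variance, abbreviate $h_a(X_0)$ to $h_a$ and let
$$\boldsymbol\omega=\mathrm E\bigl[\{(1-A_0)(1-d_0)e^{X_0^T\alpha^*}(Y_0-X_0^T\theta^*)-A_0d_0e^{-X_0^T\alpha^*}(Y_0-X_0^T\eta^*)\}X_{0,\alpha}\bigr],$$
$$\boldsymbol\phi=\mathrm E\left(\frac{1-A_0}{1-\pi_0^*}-1\right)(1-d_0)X_{0,\theta},\qquad \boldsymbol\xi=\mathrm E\left(\frac{A_0}{\pi_0^*}-1\right)d_0X_{0,\eta}.$$
Define the random variables
$$\begin{aligned}
U_1^*&=\frac{A_0d_0}{\pi_0^*}(Y_0-h_1)+\frac{(1-A_0)(1-d_0)}{1-\pi_0^*}(Y_0-h_0),\\
U_1&=U_1^*-\boldsymbol\xi^T\Xi^{-1}X_{0,\eta}A_0(Y_0-h_1)-\boldsymbol\phi^T\Phi^{-1}X_{0,\theta}(1-A_0)(Y_0-h_0),\\
U_2&=\left(\frac{A_0}{\pi_0^*}-1\right)d_0(h_1-X_0^T\eta^*)+\left(\frac{1-A_0}{1-\pi_0^*}-1\right)(1-d_0)(h_0-X_0^T\theta^*),\\
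U_3&=d_0h_1+(1-d_0)h_0,
\end{aligned}$$
and put
$$v_1=\operatorname{Var}U_1,\qquad v_2=\operatorname{Var}U_2-\boldsymbol\omega^T\Omega^{-1}\boldsymbol\omega,\qquad v_3=\operatorname{Var}U_3 .$$

**Theorem 4.1.** *Suppose that (A1)–(A11) hold, $\mathrm EY_0^4=O(1)$, $s_\alpha+s_\theta+s_\eta=o(\sqrt n)$ and $\liminf(v_1+v_2+v_3)>0$. If the propensity model is correct or the mean models are correct, then*
$$\frac{\sqrt n\{\widehat V^{dr}(\widehat\beta)-V_0\}}{\sqrt{v_1+v_2+v_3}}\xrightarrow{d}N(0,1).$$

Theorem 4.1 of [15] assumes in addition that $Y_0$ is sub-exponential, that $\kappa_n\log p\log n=o(\sqrt n)$, and that the three supports have size $o(\sqrt{n/\log n})$.

The formula for $v_3$ in [15] has $h_0$ and $h_1$ interchanged, which is a misprint. To see this, let the first covariate $X_{0,1}$ be uniform on $[-1,2]$, let $\pi\equiv1/2$ and $Y_0=A_0X_{0,1}$, and set every estimator equal to its target. Then $v_1=v_2=0$, and the AIPWE averages copies of $\max(X_{0,1},0)$. Their variance is $4/9$, which agrees with our $v_3$, whereas the printed formula gives $1/12$.

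The two corollaries of [15] also hold under the weaker assumptions. Write $v_1^*=\operatorname{Var}U_1^*$ and $v_2^*=\operatorname{Var}U_2$.

**Corollary 4.1.** *Suppose that (A1)–(A11) hold, $\mathrm EY_0^4=O(1)$, $s_\alpha+s_\theta+s_\eta=o(\sqrt n)$, and the propensity model is correct.*

*(i) If $\mathrm E(h_0-X_0^T\theta^*)^2+\mathrm E(h_1-X_0^T\eta^*)^2\to0$ and $\liminf(v_1^*+v_3)>0$, then*
$$\sqrt n\{\widehat V^{dr}(\widehat\beta)-V_0\}\big/\sqrt{v_1^*+v_3}\xrightarrow{d}N(0,1).$$

*(ii) Let $\widetilde V(\widehat\beta)$ be the AIPWE computed with $\alpha^*$ in place of $\widehat\alpha$. If $\liminf(v_1^*+v_2^*+v_3)>0$, then*
$$\sqrt n\{\widetilde V(\widehat\beta)-V_0\}\big/\sqrt{v_1^*+v_2^*+v_3}\xrightarrow{d}N(0,1).$$

## 5. Technical proofs

Throughout, $n$ is large, and $C$ denotes a constant that does not depend on $n$ and may change from line to line.

By (A3) and (A4), there are deterministic numbers $\delta_n>0$ with
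$$n^{1/4}\delta_n\to0,\qquad \delta_n\kappa_n\log p\to0, \tag{5.1}$$
such that the event $\mathcal E=\{\|\widehat\beta\|_0\le\kappa_n,\ \omega_0\|\widehat\beta-\beta_0\|_1\le\delta_n\}$ has probability tending to one. Let $B_i=I(|X_i^T\beta_0|\le\delta_n)$ indicate the band. On $\mathcal E$, (A5) gives $|X_i^T(\widehat\beta-\beta_0)|\le\delta_n$. Together with (A8), this yields
$$|\hat d_i-d_i|\le B_i\ \text{ for all } i \text{ on }\mathcal E,\qquad \mathrm EB_0\le\bar c\,\delta_n. \tag{5.2}$$

**Proof of Theorem 3.1.** We show that, for any variables $W_i=w_n(O_i)$ with $\mathrm E(W_0\mid X_0)=X_0^T\beta_0$ and $\mathrm E(W_0^2\mid X_0)\le C$,
$$\mathbb P_n\{(\hat d-d)W\}=o_p(n^{-1/2}). \tag{5.3}$$
By (A6) and (A7), the theorem is the case $W_i=[A_i/\pi(X_i)-(1-A_i)/\{1-\pi(X_i)\}]Y_i$.

Put $\varepsilon_i=B_i(W_i-X_i^T\beta_0)$, so that $\mathrm E(\varepsilon_i\mid X_i)=0$ and $\mathrm E\varepsilon_i^2\le C\delta_n$. Let $\mathcal U\subseteq\{-1,0,1\}^n$ consist of the vectors
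$$\pm\bigl(I(X_i^T\beta>0)-d_i\bigr)_{1\le i\le n},\qquad \|\beta\|_0\le\kappa_n .$$
This set depends only on the covariates. By (5.2), on $\mathcal E$,
$$|\mathbb P_n\{(\hat d-d)W\}|\le\delta_n\mathbb P_nB+\frac Mn,\qquad\text{where } M=\max_{u\in\mathcal U}\sum_{i=1}^nu_i\varepsilon_i\ge0 .$$
The first term has expectation at most $\bar c\,\delta_n^2=o(n^{-1/2})$. It therefore suffices to show that $\mathrm EM=o(\sqrt n)$.

*Step 1: the size of $\mathcal U$.* We use the minimal-face argument from linear programming. Fix $k=\lfloor\kappa_n\rfloor$ coordinates, and let $x_i\in\mathbb R^k$ be the restriction of $X_i$ to them. Suppose that $S=\{i:x_i^Tb>0\}$ for some $b$. By rescaling, the system
$$x_i^Tb\ge1\quad(i\in S),\qquad x_i^Tb\le0\quad(i\notin S)$$
is feasible. Choose a feasible point at which as many constraints as possible are equalities. Every solution of these equalities is feasible. Indeed, the segment towards an infeasible solution would contain a feasible point with one more equality.

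The equalities therefore determine $S$, and at most $k$ of them are needed to define their solution set. They come from the $2n$ equations $x_i^Tb=0$ and $x_i^Tb=1$, so there are at most $(2n+1)^k$ possible sets $S$. Allowing for the choice of coordinates and sign, and using $p\ge n$,
$$\log|\mathcal U|\le\log\{2p^k(2n+1)^k\}\le C\kappa_n\log p .$$

*Step 2: the maximum.* Every real $x$ satisfies $e^{x-x^2/2}\le1+x+x^2/2$, because
$$e^{-x+x^2/2}(1+x+x^2/2)\ge(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4 .$$
Take $x=\lambda u_i\varepsilon_i$ with $\lambda>0$, multiply over $i$, and use $u_i^2\le1$. This gives
$$\exp\Bigl(\lambda M-\frac{\lambda^2}2\sum_{i=1}^n\varepsilon_i^2\Bigr)\le\sum_{u\in\mathcal U}\prod_{i=1}^n\Bigl(1+\lambda u_i\varepsilon_i+\frac{\lambda^2\varepsilon_i^2}2\Bigr).$$
Given $X_1,\dots,X_n$, the set $\mathcal U$ is fixed and the $\varepsilon_i$ are independent and centered. The conditional mean of the right side is thus at most $|\mathcal U|\exp\{\frac{\lambda^2}2\sum_i\mathrm E(\varepsilon_i^2\mid X_i)\}$. Apply Jensen's inequality conditionally, take logarithms, and average over the covariates:
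$$\lambda\,\mathrm EM\le C\kappa_n\log p+\lambda^2n\,\mathrm E\varepsilon_0^2\le C(\kappa_n\log p+\lambda^2n\delta_n).$$
With $\lambda^2=\kappa_n\log p/(n\delta_n)$, we obtain $\mathrm EM\le C\sqrt{n\delta_n\kappa_n\log p}$. This is $o(\sqrt n)$ by (5.1). $\square$

**Proof of Theorem 4.1.** Put $s=1+s_\alpha+s_\theta+s_\eta=o(\sqrt n)$, $F_i=1+|Y_i|$ and $\bar\ell=\mathbb P_n\ell$. By (A5), (A7), (A10) and (A11), for every fixed vector $a$,
$$\|Z_i\|\le\omega_0\sqrt s,\qquad\|r_i\|\le CF_i,\qquad\mathrm E\bigl(F_0^2\|Z_0a\|^2\bigr)\le C\|a\|^2. \tag{5.4}$$
Since $\|H^{-1}\|\le1/c_3$, these bounds and (4.1) give
$$\mathrm E\ell_0=0,\qquad\|\ell_i\|\le C\sqrt s\,F_i,\qquad\mathrm E(a^T\ell_0)^2\le C\|a\|^2. \tag{5.5}$$
In particular $\mathrm E\|\bar\ell\|^2\le Cs/n$, and so $\|\Delta\|=O_p(\sqrt{s/n})$ by (A9).

*Step 1: the fitted values.* Let
$$T_i=(X_i^T\alpha^*,X_i^T\theta^*,X_i^T\eta^*)^T,\qquad\widehat T_i=(X_i^T\widehat\alpha,X_i^T\widehat\theta,X_i^T\widehat\eta)^T,\qquad D_i=\|Z_i\bar\ell\|+\sqrt{s/n}.$$
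By (5.4) and (A9), $\max_i\|Z_i\Delta\|=O_p(s/\sqrt n)=o_p(1)$ and $\max_i\|Z_i(\Delta-\bar\ell)\|=o_p(\sqrt{s/n})$. Hence, with probability tending to one,
$$\widehat T_i-T_i=Z_i\Delta\quad\text{and}\quad\|Z_i\Delta\|\le\min(1,D_i)\qquad\text{for all }1\le i\le n. \tag{5.6}$$

Given $O_i$, the vectors $\ell_j$ with $j\ne i$ are independent and centered. Applying (5.5) to the three rows of $Z_i$, we find
$$\mathrm E(\|Z_i\bar\ell\|^2\mid O_i)=\frac{\|Z_i\ell_i\|^2}{n^2}+\frac1{n^2}\sum_{j\ne i}\mathrm E(\|Z_i\ell_j\|^2\mid O_i)\le C\Bigl(\frac{s^2F_i^2}{n^2}+\frac sn\Bigr).$$
Thus $\mathrm E(D_i^2\mid O_i)\le CF_i^2s/n$. Also $\mathrm E(B_0F_0^2)\le C\delta_n$ by (A7) and (5.2). It follows that
$$\mathrm E\{F_i(B_iD_i+D_i^2)\}\le C\sqrt{\frac sn}\,\mathrm E(B_0F_0^2)+C\frac sn\,\mathrm EF_0^3\le\frac C{\sqrt n}\Bigl(\delta_n\sqrt s+\frac s{\sqrt n}\Bigr)=o(n^{-1/2}), \tag{5.7}$$
because $\delta_n=o(n^{-1/4})$ and $\sqrt s=o(n^{1/4})$.

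*Step 2: linearization.* For $d\in\{0,1\}$ and $t\in\mathbb R^3$, define
$$\psi_i(d,t)=d\{t_3+A_i(1+e^{-t_1})(Y_i-t_3)\}+(1-d)\{t_2+(1-A_i)(1+e^{t_1})(Y_i-t_2)\}.$$
Then $\widehat V^{dr}(\widehat\beta)=n^{-1}\sum_i\psi_i(\hat d_i,\widehat T_i)$. On the cube $\|t\|_\infty\le\omega^*+1$, the function $\psi_i(d,\cdot)$ and its first and second derivatives are bounded by $CF_i$. Set
$$W_i=\psi_i(1,T_i)-\psi_i(0,T_i),\qquad G_i=Z_i^T\nabla_t\psi_i(d_i,T_i).$$

Suppose that $\mathcal E$ and (5.6) hold, and expand $\psi_i(\hat d_i,\cdot)$ to first order at $T_i$. The remainder is at most $CF_iD_i^2$. By (5.2), replacing $\hat d_i$ with $d_i$ in the linear term costs at most $CF_iB_iD_i$. Therefore
$$\bigl|\psi_i(\hat d_i,\widehat T_i)-\psi_i(d_i,T_i)-(\hat d_i-d_i)W_i-G_i^T\Delta\bigr|\le CF_i(B_iD_i+D_i^2). \tag{5.8}$$
By (5.7) and Markov's inequality, the average of the right side is $o_p(n^{-1/2})$.

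Next, we have the identity
$$\psi_0(1,T_0)=h_1+\frac{A_0}{\pi_0^*}(Y_0-h_1)+\Bigl(\frac{A_0}{\pi_0^*}-1\Bigr)(h_1-X_0^T\eta^*). \tag{5.9}$$
The same identity holds for $\psi_0(0,T_0)$ with $(h_0,1-A_0,1-\pi_0^*,\theta^*)$ in place of $(h_1,A_0,\pi_0^*,\eta^*)$. Under either specification, the last two terms have mean zero given $X_0$. So $\mathrm E(W_0\mid X_0)=h_1-h_0=X_0^T\beta_0$. Since $|W_0|\le CF_0$, (5.3) applies and gives $\mathbb P_n\{(\hat d-d)W\}=o_p(n^{-1/2})$.

Finally, let $g=\mathrm EG_0$. By (5.4), $\mathrm E(a^TG_0)^2\le C\|a\|^2$ for every $a$. Hence $\|g\|\le C$ and $\mathrm E\|\mathbb P_nG-g\|^2\le Cs/n$, and so
$$(\mathbb P_nG)^T\Delta-g^T\bar\ell=(\mathbb P_nG-g)^T\Delta+g^T(\Delta-\bar\ell)=O_p(s/n)+o_p(n^{-1/2})=o_p(n^{-1/2}).$$
Averaging in (5.8) now yields
$$\widehat V^{dr}(\widehat\beta)=\mathbb P_n\zeta+o_p(n^{-1/2}),\qquad\text{where }\zeta_i=\psi_i(d_i,T_i)+g^T\ell_i. \tag{5.10}$$

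*Step 3: the limit law.* By (5.9) and its counterpart, $\psi_0(d_0,T_0)=U_1^*+U_2+U_3$. Differentiating $\psi_0$ shows that $g$ has blocks $\boldsymbol\omega,-\boldsymbol\phi,-\boldsymbol\xi$. Let $Q=\boldsymbol\omega^T\Omega^{-1}X_{0,\alpha}(A_0-\pi_0^*)$. We claim that
$$\zeta_0=U_1+(U_2+Q)+U_3,\qquad\mathrm E(U_2+Q\mid X_0)=0,\qquad\operatorname{Var}(U_2+Q)=v_2. \tag{5.11}$$

If the mean models are correct, then $U_2=0$, $\boldsymbol\omega=0$ and $g^T\ell_0=U_1-U_1^*$. This gives (5.11).

If the propensity model is correct, then $\boldsymbol\phi=0$ and $\boldsymbol\xi=0$, so $U_1=U_1^*$ and $g^T\ell_0=Q$. Both $U_2$ and $Q$ are centered given $X_0$, and $\mathrm EQ^2=\boldsymbol\omega^T\Omega^{-1}\boldsymbol\omega$. Since $e^{X_0^T\alpha^*}=\pi_0^*/(1-\pi_0^*)$,
$$\mathrm E\{U_2(A_0-\pi_0^*)X_{0,\alpha}\}=\mathrm E\bigl[\{(1-\pi_0^*)d_0(h_1-X_0^T\eta^*)-\pi_0^*(1-d_0)(h_0-X_0^T\theta^*)\}X_{0,\alpha}\bigr]=-\boldsymbol\omega .$$
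Thus $\mathrm E(U_2Q)=-\boldsymbol\omega^T\Omega^{-1}\boldsymbol\omega$, and (5.11) holds again.

Now $\mathrm E(U_1\mid X_0,A_0)=0$, while $U_2+Q$ is a function of $(X_0,A_0)$ and $U_3$ is a function of $X_0$. The three summands in (5.11) are therefore uncorrelated, and
$$\mathrm E\zeta_0=\mathrm EU_3=V_0,\qquad\operatorname{Var}\zeta_0=v_1+v_2+v_3 .$$
By (5.5) and $\|g\|\le C$, we have $|\zeta_0|\le C\sqrt s\,F_0$. Since the variance is bounded away from zero,
$$\frac{\mathrm E(\zeta_0-V_0)^4}{n(\operatorname{Var}\zeta_0)^2}\le\frac{Cs^2}n\to0 .$$
This is Lyapunov's condition for triangular arrays, so $\sqrt n(\mathbb P_n\zeta-V_0)/\sqrt{\operatorname{Var}\zeta_0}\xrightarrow{d}N(0,1)$. The theorem follows from (5.10). $\square$

**Proof of Corollary 4.1.** In (i), $v_1=v_1^*$, and (5.11) and (A10) give $0\le v_2\le\mathrm EU_2^2\to0$. The claim follows from Theorem 4.1.

For (ii), take $\widehat\alpha=\alpha^*$ and replace the first coordinate of $r_i$ by zero. Conditions (A9), (5.4) and (5.5) remain true, so the preceding proof applies with $Q$ omitted. It gives $\zeta_0=U_1^*+U_2+U_3$, which has mean $V_0$ and variance $v_1^*+v_2^*+v_3$. $\square$

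## 6. Discussion

The proof shows what each rate assumption is for. On the $\sqrt n$ scale, fitting the regime produces a drift of order at most $\sqrt n\delta_n^2$ and noise of order at most $\sqrt{\delta_n\kappa_n\log p}$. These correspond to the two parts of (A4). Beyond the remainder assumed in (A9), fitting the nuisance parameters leaves an error of order at most $s/\sqrt n$. The interaction is of order at most $\delta_n\sqrt s$. This is the geometric mean of $\sqrt n\delta_n^2$ and $s/\sqrt n$, so it needs no assumption of its own.

Most of the simplification comes from (5.8), whose right side does not involve $\widehat\beta$. Uniformity over regimes is then needed only once, in (5.3). This also avoids a delicate step after display (6.34) of [15], where Chebyshev's inequality is used to pass from second moments at each fixed $\beta$ to a supremum over $\beta$.

Condition (A9) is a hypothesis of the main theorem both here and in [15]. A separate result, Theorem 5.1 of [15], gives conditions under which folded-concave penalized estimators satisfy it. We neither use nor reprove that result, and we do not claim to weaken its conditions.
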